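# A Short Proof of the Statistical Limits of Convex Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Gu and Liu (2015) showed that sum-of-squares relaxations of the scan estimator cannot consistently estimate the mean of a sparse principal submatrix, or the edge probability of a planted subgraph, in a regime where the scan estimator can. Their proof rests on a positivity theorem of Meka, Potechin and Wigderson, which was proved using association schemes and the trace method for matrices with dependent entries. We give an elementary, self-contained proof. After a change of variables, weighted least squares splits every low-degree polynomial into nearly orthogonal pieces, and positivity follows from diagonal dominance. The only probabilistic tool is Hoeffding's inequality. The argument covers a slightly wider range of sparsity than the original theorem. On a slightly narrower range, it also closes the logarithmic gap between the lower and upper bounds for submatrix estimation.

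## 1 Introduction

Many sparse estimators are defined by a search over exponentially many supports. Convex relaxation makes the search tractable, and one would like to know how much accuracy it gives up. The sum-of-squares (SoS) hierarchy (Parrilo, 2000; Lasserre, 2001) is a natural place to ask, since a lower bound for it carries over to the hierarchies it dominates.

Wang, Gu and Liu (2015) studied this question for the signal strength $\beta^*$ of an $s^*\times s^*$ block hidden in a $d\times d$ random matrix or graph. They showed that exhaustive search attains the minimax rate

$$\sqrt{\log(d/s^*)/s^*}\tag{1.1}$$

over a wide range of $s^*$. Their main theorem (Theorems 4.3 and 4.7 there, one for each model) concerns the class $\mathcal H^{(\ell)}$ of relaxations at a fixed level $\ell$. It states that, for an absolute constant $C>0$,

$$\inf_{\widehat\beta\in\mathcal H^{(\ell)}}\ \sup_{\mathbb P\in\mathcal P(s^*,d)}\mathbb E_{\mathbb P}\big|\widehat\beta-\beta^*\big|\ge C\qquad\text{if } s^*=o\big\{[d/(\log d)^2]^{1/(2\ell)}\big\}.\tag{1.2}$$

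We prove (1.2) from scratch, with $\log d$ in place of $(\log d)^2$. The rate (1.1) is quoted only for comparison.

The difficulty in (1.2) is to show that a candidate moment matrix is positive semidefinite. We keep the usual candidate and change the variables. A support is described by $s^*$ labelled slots, each holding a vertex. A polynomial of degree $\ell$ then splits into at most $(s^*)^\ell+1$ pieces, one for each set of at most $\ell$ slots. The spectral norm of the centered $d\times d$ adjacency matrix, together with counts of common neighbors, shows that distinct pieces have correlation $O(\sqrt{\log d/d})$. The Gram matrix of the normalized pieces is therefore diagonally dominant when $(s^*)^\ell\ll\sqrt{d/\log d}$.

The closest earlier work is Meka, Potechin and Wigderson (2015), whose certificate is used both by Wang et al. and here. Their proof fills in the zero rows of the moment matrix and splits the result into three parts. These are handled by the spectral theory of the Johnson scheme, by trace estimates for random matrices with dependent entries, and by concentration of clique counts. Potechin (2017) presents the analysis using graph matrices, whose norms were bounded by Ahn, Medarametla and Potechin (2016). More involved arguments reach larger sparsity: about $d^{1/3}$ for $\ell=2$ (Deshpande and Montanari, 2015), about $d^{1/(\ell+1)}$ in general (Hopkins, Kothari and Potechin, 2015), and $d^{1/2-o(1)}$ with different certificates (Barak et al., 2016; Pang, 2021). We do not recover these exponents. Our proof, in contrast, needs no association schemes, trace method or graph matrices.

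Its ingredients also have precedents. The decomposition is that of Hoeffding (1948), in the weighted form used for dependent variables by Stone (1994). Near-orthogonality of such decompositions is known on high-dimensional expanders (Dikstein et al., 2018; Gur, Lifshitz and Liu, 2021), and Lemma 5.4 is a statement of that kind. We prove it by removing one edge at a time, as in the counting lemma for dense graphs (Lovász and Szegedy, 2006). Barak, Chan and Kothari (2015) used local orthogonalization to prove SoS positivity for constraint satisfaction problems, and encoding a clique by slots is standard in proof complexity. Our contribution is to combine these ideas so that positivity reduces to diagonal dominance. No result from these works is assumed.

We recall the models in §2 and the relaxations in §3. The results are stated in §4 and proved in §5, and §6 contains closing remarks.

## 2 Statistical Model

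In both models we observe a symmetric matrix $\mathbf X\in\mathbb R^{d\times d}$ with zero diagonal and independent entries above the diagonal. There is an unknown set $\mathcal S^*\subseteq[d]=\{1,\dots,d\}$ of known size $s^*\ge2$. We write $\mathcal P(s^*,d)$ for the family of distributions allowed by the model under discussion.

### 2.1 Sparse Principal Submatrix Estimation

For $i<j$, the mean of $X_{i,j}$ is $\beta^*\ge0$ if $i,j\in\mathcal S^*$ and zero otherwise. The noise satisfies $\|X_{i,j}-\mathbb EX_{i,j}\|_{\psi_2}\le1$. Two estimators of $\beta^*$ are

$$\widehat\beta^{\rm scan}=\max_{\mathbf v\in\{0,1\}^d,\ \sum_iv_i=s^*}\frac{\mathbf v^\top\mathbf X\mathbf v}{s^*(s^*-1)},\qquad\widehat\beta^{\max}=\max_{i,j}X_{i,j}.\tag{2.1}$$

### 2.2 Stochastic Block Model

Here $\mathbf X$ is the adjacency matrix of a graph. A pair inside $\mathcal S^*$ is an edge with probability $\beta^*$, and any other pair with probability $\widetilde\beta^*\le\beta^*$. The estimators are again given by (2.1). Like the original proof, ours uses only the member $\beta^*=\widetilde\beta^*=1/2$ of this family.

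## 3 Convex Relaxation Hierarchy

**Notation.** We abbreviate $s=s^*$. The all-ones matrix is $\mathbf J$, the spectral norm is $\|\cdot\|_{\rm op}$, and logarithms are natural.

A *feasible solution at level $\ell$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2\ell$ in $v_1,\dots,v_d$ such that

$$\widetilde{\mathbb E}[1]=1,\qquad\widetilde{\mathbb E}\Big[\Big(\sum_{i}v_i-s\Big)q\Big]=0,\qquad\widetilde{\mathbb E}\big[(v_i^2-v_i)q\big]=0,\qquad\widetilde{\mathbb E}[v_iv_j]\ge0\ \ (i\ne j),\tag{3.1}$$

$$\widetilde{\mathbb E}[q^2]\ge0.\tag{3.2}$$

In each constraint, $q$ ranges over all polynomials for which the argument has degree at most $2\ell$. Define

$$\widehat\beta^{(\ell)}_{\rm SoS}=\max_{\widetilde{\mathbb E}\text{ feasible}}\frac{\widetilde{\mathbb E}[\mathbf v^\top\mathbf X\mathbf v]}{s(s-1)}.\tag{3.3}$$

Under the correspondence $\Pi^{(\ell)}_{\mathcal C_1,\mathcal C_2}=\widetilde{\mathbb E}\big[\prod_{i\in\mathcal C_1}v_i\prod_{j\in\mathcal C_2}v_j\big]$, this is the level-$\ell$ program of Wang et al. (2015, §3) with the last constraint in (3.1) added. That constraint is redundant for $\ell\ge2$, and can only lower the maximum for $\ell=1$. It makes the objective a weighted average of entries of $\mathbf X$, so $\widehat\beta^{\max}\ge\widehat\beta^{(\ell)}_{\rm SoS}$ at every level.

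The class $\mathcal H^{(\ell)}$ consists of the optimal values of the level-$\ell$ SoS program and of looser relaxations of $\widehat\beta^{\rm scan}$. These include the Sherali–Adams and Lovász–Schrijver relaxations, as well as $\widehat\beta^{\max}$. As in the original proof, the only property of the class that matters is

$$\widehat\beta\ge\widehat\beta^{(\ell)}_{\rm SoS}\qquad\text{for every }\widehat\beta\in\mathcal H^{(\ell)}.\tag{3.4}$$

## 4 Main Result

Throughout this section $\ell\ge1$ is fixed and $d\to\infty$.

### 4.1 Sparse Principal Submatrix Estimation

Let $\mathcal P(s^*,d)$ be the family of §2.1. The first result contains Theorem 4.3 of Wang et al. (2015).

**Theorem 4.1.** Suppose that $s^*=o\{(d/\log d)^{1/(2\ell)}\}$. For every constant $C>0$ and all sufficiently large $d$,

$$\inf_{\widehat\beta\in\mathcal H^{(\ell)}}\ \sup_{\mathbb P\in\mathcal P(s^*,d)}\mathbb E_{\mathbb P}\big|\widehat\beta-\beta^*\big|\ge C.$$

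The proof is in §5.1. Thus the risk of every relaxation diverges, although the rate (1.1) tends to zero once $\log d=o(s^*)$. With a little room in the exponent, the same proof gives the speed of divergence.

**Proposition 4.2.** Fix $\delta\in(0,1)$ and suppose that $s^*\le d^{(1-\delta)/(2\ell)}$. For all sufficiently large $d$,

$$\inf_{\widehat\beta\in\mathcal H^{(\ell)}}\ \sup_{\mathbb P\in\mathcal P(s^*,d)}\mathbb E_{\mathbb P}\big|\widehat\beta-\beta^*\big|\ge\frac{\sqrt{\delta\log d}}{5\ell}.$$

This is also proved in §5.1. The error of $\widehat\beta^{\max}$ is at most $\max_{i,j}|X_{i,j}-\mathbb EX_{i,j}|$, which has expectation $O(\sqrt{\log d})$. In this regime, therefore, the largest entry is rate-optimal within $\mathcal H^{(\ell)}$.

### 4.2 Stochastic Block Model

Now let $\mathcal P(s^*,d)$ be the family of §2.2. The next result contains Theorem 4.7 of Wang et al. (2015).

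**Theorem 4.3.** Suppose that $s^*=o\{(d/\log d)^{1/(2\ell)}\}$. For all sufficiently large $d$,

$$\inf_{\widehat\beta\in\mathcal H^{(\ell)}}\ \sup_{\mathbb P\in\mathcal P(s^*,d)}\mathbb E_{\mathbb P}\big|\widehat\beta-\beta^*\big|\ge\frac12\Big(1-\frac3d\Big)\ge\frac14.$$

The proof is in §5.2.

## 5 Proof of Main Results

All three results follow from one finite-sample statement, Lemma 5.1. We use two textbook facts.

- *Hoeffding's inequality* (Hoeffding, 1963). A sum of independent variables with ranges of lengths $c_k$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_kc_k^2)$.
- *Nets* (Vershynin, 2012, Lemmas 5.2 and 5.4). There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|\mathbf M\|_{\rm op}\le2\max_{\mathbf x\in\mathcal N}|\mathbf x^\top\mathbf M\mathbf x|$ for every symmetric $\mathbf M\in\mathbb R^{d\times d}$.

### 5.1 Proof for Sparse Principal Submatrix Estimation

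**Lemma 5.1.** Let the entries $X_{i,j}$, $i<j$, be independent with $\mathbb P(X_{i,j}\ge\nu)=p$. If $2\le s\le d$ and

$$90\,\ell^{3/2}s^\ell\le p^{3\ell^2}\sqrt{d/\log d},\tag{5.1}$$

then $\widehat\beta^{(\ell)}_{\rm SoS}\ge\nu$ with probability at least $1-3/d$.

We assume these hypotheses until the lemma is proved. Form a graph by joining $i\ne j$ when $X_{i,j}\ge\nu$, and let $\mathbf A$ be its adjacency matrix. Put

$$\mathbf W=\mathbf A/p,\qquad K=p^{-\binom{2\ell}2},\qquad\varepsilon=5p^{-2\ell}\sqrt{\ell\log d/d}.$$

Condition (5.1) implies $d\ge3\ell$. Since $\binom{2\ell}2+2\ell\le3\ell^2$, it also implies

$$9\ell\varepsilon K\,s^\ell\le1/2.\tag{5.2}$$

The randomness of the data is used only in the next lemma.

**Lemma 5.2.** With probability at least $1-3/d$:

(a) $\|\mathbf W-\mathbf J\|_{\rm op}\le\varepsilon d$;

(b) every set of $j<2\ell$ vertices has between $(1-\varepsilon)p^jd$ and $(1+\varepsilon)p^jd$ common neighbors.

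*Proof.* For a unit vector $\mathbf x$, the sum $\mathbf x^\top(\mathbf A-\mathbb E\mathbf A)\mathbf x=\sum_{i<j}2x_ix_j(A_{i,j}-p)$ has $\sum_k c_k^2\le2$. It therefore exceeds $2\sqrt d$ in absolute value with probability at most $2e^{-4d}$. A union bound over $\mathcal N$ gives $\|\mathbf A-\mathbb E\mathbf A\|_{\rm op}\le4\sqrt d$, except with probability $2\cdot9^de^{-4d}\le1/d$. Since $\mathbb E\mathbf A=p\mathbf J-p\mathbf I$, we get $\|\mathbf A-p\mathbf J\|_{\rm op}\le5\sqrt d$, which implies (a).

Part (b) is trivial for $j=0$. For $j\ge1$, the number of common neighbors is $\mathrm{Binomial}(d-j,p^j)$. It lies within $\sqrt{\ell d\log d}$ of its mean except with probability $2d^{-2\ell}$, and there are at most $d^{2\ell-1}$ sets to consider. So, except with probability $2/d$, every count differs from $p^jd$ by at most $\sqrt{\ell d\log d}+2\ell\le\varepsilon p^jd$. □

Fix a graph satisfying (a) and (b). A point $y=(y_1,\dots,y_s)\in[d]^s$ assigns a vertex to each of $s$ slots. Write $\mathbb E_y$ for the uniform average over $[d]^s$, and $\|f\|_2=(\mathbb E_yf^2)^{1/2}$. For $U\subseteq[s]$, let $\mathcal F_U$ be the space of real functions of $y$ that depend only on $(y_a)_{a\in U}$.

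Let $(Y_1,\dots,Y_{2\ell})$ be a uniformly random ordered $2\ell$-clique of the graph. Such cliques exist by (b), as $\varepsilon<1$. For $|U|=m\le2\ell$, define two functions in $\mathcal F_U$:

$$\mu_U(y)=d^m\,\mathbb P\big\{(Y_1,\dots,Y_m)=(y_a)_{a\in U}\big\},\qquad w_U(y)=\prod_{a,b\in U,\ a<b}W_{y_a,y_b}.$$

The $Y_k$ are exchangeable, so the order in which $U$ is listed does not matter. We build the solution from the densities $\mu_U$ and compute with the products $w_U$. The two are close.

**Lemma 5.3.** If $|U|\le2\ell$, then $|\mu_U-w_U|\le8\ell\varepsilon\,w_U$ and $\mu_U\ge w_U/2$.

*Proof.* Both functions vanish unless $(y_a)_{a\in U}$ is an ordered $m$-clique, and in that case $w_U=p^{-\binom m2}$. Add vertices one at a time and use (b). The number of extensions of an ordered $m$-clique to an ordered $2\ell$-clique is then $\prod_{j=m}^{2\ell-1}(p^jd)$ times a factor in $[(1-\varepsilon)^{2\ell},(1+\varepsilon)^{2\ell}]$. Dividing by the same count for $m=0$ and multiplying by $d^m$ gives

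$$\rho\le\frac{\mu_U}{w_U}\le\frac1\rho,\qquad\text{where }\rho=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{2\ell}\ge1-4\ell\varepsilon.$$

Both claims follow, because $4\ell\varepsilon\le1/2$ by (5.2). □

For $f\in\mathcal F_S$, put $\|f\|_S=(\mathbb E_y[w_Sf^2])^{1/2}$. Call $f\in\mathcal F_S$ *$S$-pure* if

$$\mathbb E_y[w_Sfg]=0\qquad\text{for all }R\subsetneq S\text{ and }g\in\mathcal F_R.$$

The key estimate says that a pure function is nearly orthogonal to any function of at most $\ell$ slots that ignores one of its slots.

**Lemma 5.4.** Let $|S|,|T|\le\ell$ and $S\not\subseteq T$. If $f$ is $S$-pure and $g\in\mathcal F_T$, then

$$\big|\mathbb E_y[\mu_{S\cup T}\,fg]\big|\le9\ell\varepsilon K\,\|f\|_S\|g\|_T.$$

*Proof.* We may set $f=0$ where $w_S=0$, and $g=0$ where $w_T=0$, since this affects neither purity nor either side of the inequality. Nonzero weights are at least one, so now $\|f\|_2\le\|f\|_S$ and $\|g\|_2\le\|g\|_T$.

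Let $U=S\cup T$. Since $w_U\le K$, Lemma 5.3 and the Cauchy–Schwarz inequality give

$$\big|\mathbb E_y[\mu_Ufg]-\mathbb E_y[w_Ufg]\big|\le8\ell\varepsilon K\,\|f\|_2\|g\|_2.\tag{5.3}$$

Choose $a\in S\setminus T$ and write

$$w_U=w_S\cdot h\cdot\prod_{b\in T\setminus S}W_{y_a,y_b},$$

where $h$ collects the remaining factors, none of which involves $y_a$. In $\mathbb E_y[w_Ufg]$, replace the factors $W_{y_a,y_b}$, $b\in T\setminus S$, by $1$, one at a time. Each replacement changes the average by a term of the form

$$\mathbb E_y\big[\phi\cdot(W_{y_a,y_b}-1)\cdot\psi\big].$$

Here $\phi$ is $f$ times the other surviving $W$-factors that involve $y_a$, and $\psi$ is $g$ times those that do not. Since $b\notin S$, the function $\phi$ does not depend on $y_b$. Since $a\notin T$, the function $\psi$ does not depend on $y_a$. With all other coordinates fixed, the average over $(y_a,y_b)$ is thus a bilinear form in $d^{-2}(\mathbf W-\mathbf J)$. By (a), its absolute value is at most $\varepsilon(\mathbb E_{y_a}\phi^2)^{1/2}(\mathbb E_{y_b}\psi^2)^{1/2}$. Averaging over the other coordinates and applying Cauchy–Schwarz bounds the change by

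$$\varepsilon\|\phi\|_2\|\psi\|_2\le\varepsilon K\,\|f\|_2\|g\|_2.\tag{5.4}$$

The last inequality holds because $\phi$ and $\psi$ together contain at most $\binom{2\ell}2$ $W$-factors, each at most $1/p$.

After at most $\ell$ replacements we reach $\mathbb E_y[w_Sf\cdot hg]$. The function $hg$ does not depend on $y_a$, so its average over the coordinates outside $S$ lies in $\mathcal F_{S\setminus\{a\}}$. Purity of $f$ gives $\mathbb E_y[w_Sf\cdot hg]=0$. Adding (5.3) and at most $\ell$ errors of size (5.4) proves the lemma. □

We can now construct the solution and verify it.

*Proof of Lemma 5.1.* We work on the event of Lemma 5.2.

**Construction.** There is a linear functional $L$ on the functions on $[d]^s$ such that

$$L(f)=\mathbb E_y[\mu_Uf]\qquad\text{whenever }f\in\mathcal F_U,\ |U|\le2\ell.\tag{5.5}$$

To see this, take a basis $e_0\equiv1,e_1,\dots,e_{d-1}$ of the functions on $[d]$. The products $e=\prod_ae_{k_a}(y_a)$ form a basis of the functions on $[d]^s$. Writing $R=\{a:k_a\ne0\}$, set $L(e)=\mathbb E_y[\mu_Re]$ if $|R|\le2\ell$, and $L(e)=0$ otherwise. The products with $R\subseteq U$ span $\mathcal F_U$, and $\mu_R$ is a marginal of $\mu_U$ by exchangeability. This gives (5.5).

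Let $v_i(y)$ be the number of slots holding vertex $i$, and define

$$v_i(y)=\sum_{a=1}^s\mathbb 1(y_a=i),\qquad\widetilde{\mathbb E}[q]=L\big(q(\mathbf v(y))\big).$$

Under this substitution, a polynomial of degree $k$ becomes a sum of functions that each depend on at most $k$ slots.

**Linear constraints and objective.** We have $L(1)=1$, and $\sum_iv_i(y)=s$ identically. Next,

$$v_i^2-v_i=\sum_{a\ne b}\mathbb 1(y_a=y_b=i).$$

If $\deg q\le2\ell-2$, then $(v_i^2-v_i)q$ is therefore a sum of functions, each lying in some $\mathcal F_U$ with $|U|\le2\ell$ and vanishing unless two slots of $U$ hold the same vertex. At such points $\mu_U=0$, so $\widetilde{\mathbb E}[(v_i^2-v_i)q]=0$. Finally, for $i\ne j$,

$$\widetilde{\mathbb E}[v_iv_j]=\sum_{a\ne b}L\big(\mathbb 1(y_a=i,\,y_b=j)\big)=s(s-1)\,\mathbb P(Y_1=i,\,Y_2=j)\ge0.$$

This proves (3.1). It also shows that the objective in (3.3) is the average of $X_{Y_1,Y_2}$ over the random clique. That average is at least $\nu$, since $\{Y_1,Y_2\}$ is always an edge.

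**Positivity.** Every $F\in\mathcal F_S$ is a sum of $R$-pure functions with $R\subseteq S$. Indeed, fit $F$ by least squares, with weight $w_S$, from the subspace $\sum_{R\subsetneq S}\mathcal F_R$. The residual is $S$-pure by the normal equations, and the fitted part decomposes by induction on $|S|$. The base case holds because constants are $\varnothing$-pure.

Now let $\deg q\le\ell$. The $S$-pure functions form a vector space, so we may collect terms and write

$$q(\mathbf v(y))=\sum_{S\subseteq[s],\ |S|\le\ell}f_S(y),\qquad\text{where each }f_S\text{ is }S\text{-pure}.$$

There are at most $s^\ell+1$ terms, as each nonempty $S$ is the image of a map $[\ell]\to[s]$. Lemma 5.3 gives $L(f_S^2)\ge\frac12\|f_S\|_S^2$. If $S\ne T$, at least one of the two sets is not contained in the other, so Lemma 5.4 bounds $L(f_Sf_T)$. Using $2xz\le x^2+z^2$ and then (5.2), we obtain

$$\widetilde{\mathbb E}[q^2]\ \ge\ \frac12\sum_S\|f_S\|_S^2-9\ell\varepsilon K\sum_{S\ne T}\|f_S\|_S\|f_T\|_T\ \ge\ \Big(\frac12-9\ell\varepsilon K\,s^\ell\Big)\sum_S\|f_S\|_S^2\ \ge\ 0.$$

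Thus $\widetilde{\mathbb E}$ is feasible, and $\widehat\beta^{(\ell)}_{\rm SoS}\ge\nu$. □

It remains to choose the distribution and the threshold.

*Proof of Theorem 4.1.* Let $\beta^*=0$, and let the entries above the diagonal be independent $N(0,1/4)$ variables. Their $\psi_2$-norm is less than one, so this distribution lies in $\mathcal P(s^*,d)$. For $\nu>0$, put $p=\mathbb P(X_{1,2}\ge\nu)$. Whenever (5.1) holds, Lemma 5.1 and (3.4) give

$$\mathbb E\big|\widehat\beta-\beta^*\big|\ge\nu\,(1-3/d)\qquad\text{for every }\widehat\beta\in\mathcal H^{(\ell)}.\tag{5.6}$$

Take $\nu=2C$. Then $p$ is a positive constant and $s^\ell=o(\sqrt{d/\log d})$, so (5.1) holds for large $d$. The right side of (5.6) is then at least $C$. □

*Proof of Proposition 4.2.* Use the same distribution, and choose $\nu$ so that $p=d^{-\delta/(12\ell^2)}$. The right side of (5.1) is $d^{1/2-\delta/4}/\sqrt{\log d}$, while the left side is $O(d^{1/2-\delta/2})$. Hence (5.6) holds for large $d$. The Gaussian quantile satisfies

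$$\nu=(1+o(1))\sqrt{\tfrac12\log(1/p)}=(1+o(1))\frac{\sqrt{\delta\log d}}{\sqrt{24}\,\ell},$$

and the claim follows since $\sqrt{24}<5$. □

### 5.2 Proof for Stochastic Block Model

*Proof of Theorem 4.3.* Take $\beta^*=\widetilde\beta^*=1/2$, and apply Lemma 5.1 with $\nu=1$ and $p=1/2$. Condition (5.1) holds for large $d$. By (3.4), every $\widehat\beta\in\mathcal H^{(\ell)}$ is at least $1$ with probability at least $1-3/d$. On that event its error is at least $1/2$. □

## 6 Conclusions

The lower bounds of Wang, Gu and Liu follow from two elementary properties of a random graph: its centered adjacency matrix has small norm, and its small vertex sets have about the expected number of common neighbors. The exponent $1/(2\ell)$ comes from balancing about $(s^*)^\ell$ pieces against correlations of order $\sqrt{\log d/d}$. Everything after Lemma 5.2 is deterministic, so the construction works on any graph with these two properties, provided (5.2) holds. Our argument bounds all the correlations by the same quantity, and it would need a finer estimate to reach the larger exponents known for random graphs.
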